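# A Sharp Threshold for the Generic Validity of Directional Calculus at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kien, Tuyen and Nghi proved an intersection rule for directional normal cones at infinity, and an error bound at infinity, under qualification conditions. We determine when these conditions can be dropped after a generic rotation, for subsets of $\mathbb R^n$, $n\ge4$, with power-type bounds on their curvature and on their distance to their asymptotic cones. The model case is that of uniformly prox-regular sets at distance $o(\|x\|^{-\mu})$ from their asymptotic cones. If $\mu\ge n-3$, any two such sets obey the intersection rule after almost every rotation. If $0\le\mu<n-3$, we construct such a set, with smooth boundary and bounded curvature, whose intersection with *every* half-space violates both the rule and the error bound. Above the threshold we find the optimal bound for the Hausdorff dimension of the exceptional rotations. We also obtain a corresponding threshold for weakly convex functions that are asymptotically positively homogeneous.

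**Keywords** Directional normal cones at infinity · Qualification conditions · Error bounds at infinity · Prox-regularity · Hausdorff dimension

## 1 Introduction

Calculus rules for limiting normals and subgradients require qualification conditions. These conditions are often hard to verify, so it matters whether they hold for most data.

At finite points the answer is known for large classes of sets. Two closed semialgebraic sets are transversal after almost every translation [3], and two compact sets of positive reach are transversal after almost every rigid motion [4, Section 6]. Normal cones and subdifferentials at infinity were introduced in [6,9]; see [11] for error bounds and [1] for the convex case. Translations do not change these objects. Rotations do, but the qualification condition of [6] can fail on an open set of rotations even for two circular conical surfaces (Example 2.1).

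Recently, Kien, Tuyen and Nghi [5] localized the theory in a direction $u$. For unbounded closed sets, they proved that the condition
$$N_{\Omega_1}(\infty;u)\cap\big(-N_{\Omega_2}(\infty;u)\big)=\{0\}\tag{1}$$
implies the intersection rule
$$N_{\Omega_1\cap\Omega_2}(\infty;u)\subset N_{\Omega_1}(\infty;u)+N_{\Omega_2}(\infty;u).\tag{2}$$
Their sum rule, optimality conditions and error bound rest on conditions of the same kind. Since (1) compares only normals that belong to the same direction, one may hope that it holds after almost every rotation, so that it could be deleted for generic data.

We determine how far this improvement is possible. We work with the classes $\mathcal C_n(a,b)$, $a,b>0$, of sets with a one-sided curvature bound $O(\|x\|^{a-1})$ that lie at distance $o(\|x\|^{1-b})$ from their asymptotic cones. For $n\ge4$, the results are the following.

- If $b\ge(n-2)a$, any two sets of the class obey (2) outside a compact null set of rotations. This set has Hausdorff codimension at least $1-(n-2)a/b$, and that number cannot be increased (Theorems 3.1 and 3.3).
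- If $b<(n-2)a$, the class contains a smooth domain whose intersection with every half-space violates (2) in some direction and has no error bound at infinity (Theorem 3.2). Thus the conclusions of [5] fail for this set, and not only their hypotheses.

The finite-point results above do not apply here, because the asymptotic cones need be neither semialgebraic nor of positive reach. The classical parametric transversality theorem would require cones of class $C^{n-2}$.

Several ideas in the proofs are classical. Deriving a Sard-type theorem from a rate of approximation goes back to Yomdin [13], and our covering argument uses Minty's parametrization [8]. The self-similar construction follows the pattern of Whitney's example [12]. Its closest predecessor known to us is Buczolich's $C^1$ function of two variables whose tangent planes fill an open set [2]. We need a version in higher dimensions, with Hölder exponents up to the critical one and with a change of sign at the points of tangency.

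Section 2 fixes the notation and the classes of sets. Section 3 contains the upper bound and the constructions. Section 4 derives the thresholds for sets and functions, and Section 5 records an open question.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb S$ for the unit sphere of $\mathbb R^n$, $d_\Omega$ for the distance to $\Omega$, $\Omega^\infty$ for its asymptotic cone, and $\widehat N_\Omega(x)$ for its regular normal cone [10]. If $x$ is a nearest point of $\Omega$ to $z$, then $z-x\in\widehat N_\Omega(x)$.

The group $SO(n)$ has dimension $D:=n(n-1)/2$. It carries the operator-norm distance and the Haar probability measure $\mathbb P$. Hausdorff measure and dimension are denoted by $\mathcal H^s$ and $\dim$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Directional Normal Cones at Infinity

The notation $x_k\xrightarrow{u}\infty$ means that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to u$. For a closed unbounded set $\Omega$ and $u\in\mathbb S$, put
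$$N_\Omega(\infty;u):=\{\lim\xi_k\mid x_k\in\Omega,\ x_k\xrightarrow{u}\infty,\ \xi_k\in\widehat N_\Omega(x_k)\}.$$
The subdifferential $\partial f(\infty;u)$ is obtained in the same way from regular subgradients [5, Proposition 3.6]. The unions of these sets over $u\in\mathbb S$ are the nondirectional objects $N_\Omega(\infty)$ and $\partial f(\infty)$ of [6].

A diagonal argument shows that
$$\Lambda_\Omega:=\{(u,\xi)\in\mathbb S\times\mathbb S\mid \xi\in N_\Omega(\infty;u)\}$$
is compact. For $A\in SO(n)$ and $w\in\mathbb R^n$, we have $N_{A\Omega+w}(\infty;Au)=AN_\Omega(\infty;u)$. Define the compact set of *exceptional rotations* by
$$E(\Omega_1,\Omega_2):=\{A\in SO(n)\mid (Au,-A\xi)\in\Lambda_{\Omega_1}\text{ for some }(u,\xi)\in\Lambda_{\Omega_2}\}.$$

We say that $\Omega_1,\Omega_2$ *obey the intersection rule* if (2) holds for all $u\in(\Omega_1\cap\Omega_2)^\infty\cap\mathbb S$. For $v\in\mathbb S$ and $\omega\in\mathbb R$, let
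$$S(v,\omega):=\{x\in\Omega\mid\langle v,x\rangle\ge\omega\}.$$
A nonempty set $S(v,\omega)$ has an *error bound at infinity* if there are $C,R>0$ such that
$$d_{S(v,\omega)}(x)\le C[\omega-\langle v,x\rangle]_+\qquad\text{for all }x\in\Omega\text{ with }\|x\|>R.$$

We use the following special cases of results in [5].

**Lemma 2.1** (see [5, Proposition 3.4 and Theorem 4.3]). *Let $\Omega,\Omega_1,\Omega_2$ be closed and unbounded.*

*(i) If $A\notin E(\Omega_1,\Omega_2)$, then $\Omega_1$ and $A\Omega_2+w$ obey the intersection rule for every $w\in\mathbb R^n$.*

*(ii) If $v\in\mathbb S\setminus N_\Omega(\infty)$, then every nonempty set $S(v,\omega)$ has an error bound at infinity.*

### 2.3 Asymptotically Conical Sets

**Definition 2.1.** Let $a,b>0$. A closed unbounded set $\Omega\subset\mathbb R^n$ belongs to $\mathcal C_n(a,b)$ if the following conditions hold.

(C1) There are $L,R_0>0$ such that
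$$\langle\xi,y-x\rangle\le L\|x\|^{a-1}\|\xi\|\,\|y-x\|^2$$
whenever $x,y\in\Omega$, $\|x\|\ge R_0$, $\|y-x\|\le\|x\|/2$ and $\xi\in\widehat N_\Omega(x)$.

(C2) We have $d_{\Omega^\infty}(x)=o(\|x\|^{1-b})$ as $x\to\infty$ in $\Omega$, and $d_\Omega(x)=o(\|x\|^{1-b})$ as $x\to\infty$ in $\Omega^\infty$.

These sets may have corners and parts of different dimensions. A closed set is *uniformly prox-regular* if the inequality in (C1) holds with $a=1$ for all $x,y\in\Omega$. The model case in the abstract corresponds to $a=1$ and $b=1+\mu$.

The next example shows why directions are needed for a genericity theorem.

**Example 2.1.** Let $n\ge3$ and $\Omega=\{(x',x_n)\mid x_n=\|x'\|\}$. This set belongs to every $\mathcal C_n(a,b)$. The unit vectors of $N_\Omega(\infty)$ are those at angle $\pi/4$ from $e_n$ or $-e_n$. Suppose that the angle between $e_n$ and $Ae_n$ lies in $(0,\pi/2)$. Then $\Omega\cap A\Omega$ is unbounded and
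$$N_\Omega(\infty)\cap(-N_{A\Omega}(\infty))\ne\{0\}.$$
However, the two surfaces cross transversally away from the origin, so $A\notin E(\Omega,\Omega)$.

## 3 The Qualification Condition at Infinity under Rotations

### 3.1 Hölder Estimates for Directional Normals

In this subsection, $n\ge3$, $0<a<b$, $\Omega\in\mathcal C_n(a,b)$, and
$$\alpha:=\frac{b-a}{b+a}\in(0,1).$$

We first show that normals at infinity support the asymptotic cone to order $1+\alpha$.

**Proposition 3.1.** *For every $\varepsilon>0$ there is $r>0$ such that*
$$\langle\xi,y-u\rangle\le\varepsilon\|y-u\|^{1+\alpha}$$
*for all $(u,\xi)\in\Lambda_\Omega$ and $y\in\Omega^\infty$ with $\|y-u\|\le r$. In particular, $\langle\xi,u\rangle=0$ on $\Lambda_\Omega$.*

*Proof.* Put $\Omega^j:=2^{-j}\Omega$. Call $(x,\xi)$ a *pair of level $j$* if $x\in\Omega^j$, $\frac12\le\|x\|\le3$, and $\xi\in\widehat N_{\Omega^j}(x)\cap\mathbb S$. By (C1), we can choose $\rho_j=c2^{-ja}$ so that, for large $j$, every such pair satisfies
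$$\langle\xi,y-x\rangle\le\frac{\|y-x\|^2}{4\rho_j}\qquad\text{for } y\in\Omega^j,\ \|y-x\|\le\tfrac14.\tag{3}$$
Fix $\varepsilon\in(0,1)$ and set
$$\tau_j:=\varepsilon2^{-jb},\qquad\delta_j:=\sqrt{\rho_j\tau_j},\qquad\theta_j:=\sqrt{\tau_j/\rho_j}.$$
All four sequences decrease geometrically, and $\delta_j\theta_j=\tau_j$.

We consider only $j\ge j_0$, where $j_0$ is large and depends on $\varepsilon$. The constants $C$ below do not depend on $\varepsilon$ or on the levels. We may assume that $\rho_j\le\frac1{16}$ and $\theta_j\le\frac12$. By (C2), we may also assume that each point of norm in $[\frac14,4]$ lying in one of $\Omega^{j-1},\Omega^j,\Omega^\infty$ is within $\tau_j$ of the other two sets.

*Step 1: passing to the previous level.* Let $(x,\xi)$ be a pair of level $j$, put $z:=x+\rho_j\xi$, and let $x'$ be a nearest point of $\Omega^{j-1}$ to $z$. Then $\|z-x'\|\le\rho_j+\tau_j$. Choose $y\in\Omega^j$ with $\|y-x'\|\le\tau_j$. Since $\|y-x\|\le4\rho_j\le\frac14$, inequality (3) gives
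$$\rho_j^2+\tfrac12\|y-x\|^2\le\|z-y\|^2\le(\rho_j+2\tau_j)^2.$$
Hence $\|y-x\|\le4\delta_j$ and $\|z-x'\|\ge\rho_j-\tau_j>0$. The vector $\xi':=(z-x')/\|z-x'\|$ belongs to $\widehat N_{\Omega^{j-1}}(x')$, and
$$\|x'-x\|\le5\delta_j,\qquad\|\xi'-\xi\|\le10\theta_j,\qquad|\langle\xi,x'-x\rangle|\le14\tau_j.\tag{4}$$
The second estimate uses $\|\xi'-\xi\|\le2\|x'-x\|/\rho_j$. The third follows from the identity
$$2\rho_j\langle\xi,x'-x\rangle=\rho_j^2+\|x'-x\|^2-\|z-x'\|^2.$$

*Step 2: iteration.* Start from a pair $(x_J,\xi_J)$ of level $J>j$ with $1\le\|x_J\|\le2$. Step 1 produces pairs $(x_i,\xi_i)$ of levels $i=J-1,\dots,j$. They stay in the required annulus, because the total displacement is at most $C\delta_{j_0}$. Summing (4) gives
$$\|x_i-x_J\|\le C\delta_i,\qquad\|\xi_i-\xi_J\|\le C\theta_i.$$
It follows that $|\langle\xi_J,x_{i-1}-x_i\rangle|\le14\tau_i+C\theta_i\delta_i\le C\tau_i$. A second summation gives $|\langle\xi_J,x_j-x_J\rangle|\le C\tau_j$.

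*Step 3: passing to the limit.* Let $(u,\xi)\in\Lambda_\Omega$. Along some sequence of levels $J\to\infty$, there are starting pairs with $(x_J,\xi_J)\to(su,\xi)$, where $s\in[1,2]$.

Fix $j\ge j_0$ and $y\in\Omega^\infty$ with $\|y-u\|\le\delta_j$. Choose $y_j\in\Omega^j$ within $\tau_j$ of $sy$. For large $J$ we have $\|y_j-x_j\|\le C\delta_j\le\frac14$. By (3) and Step 2,
$$\langle\xi_J,sy-x_J\rangle\le\tau_j+\langle\xi_j,y_j-x_j\rangle+C\theta_j\delta_j+\langle\xi_J,x_j-x_J\rangle\le C\tau_j.$$
Letting $J\to\infty$, we obtain
$$\langle\xi,y-u\rangle\le C\tau_j\le C\varepsilon^{(1-\alpha)/2}\delta_j^{1+\alpha}.$$

Given $y\in\Omega^\infty$ with $0<\|y-u\|\le\delta_{j_0}$, apply this with the index $j$ for which $\delta_{j+1}<\|y-u\|\le\delta_j$. Since $\varepsilon$ is arbitrary, the first assertion follows. The second follows by taking $y=(1\pm t)u$ with $t\downarrow0$. ∎

This one-sided estimate yields a covering of $\Lambda_\Omega$ by thin pieces.

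**Proposition 3.2.** *There is $C>0$ with the following property. Let $\varepsilon\in(0,1)$, let $\delta>0$ be sufficiently small in terms of $\varepsilon$, and put $\theta:=\varepsilon\delta^\alpha$. Then $\Lambda_\Omega$ is a union of at most $C\delta^{-(n-2)}$ sets, in each of which any two elements $(u,\xi),(u',\xi')$ satisfy*
$$\|u-u'\|\le C\delta,\qquad\|\xi-\xi'\|\le C\theta,\qquad|\langle\xi,u'-u\rangle|\le C\delta\theta.\tag{5}$$

*Proof.* Let $\eta:=1/10$. By compactness and Proposition 3.1, we can split $\Lambda_\Omega$ into finitely many parts, independent of $\varepsilon$ and $\delta$, in each of which
$$\|u-u'\|\le\eta,\qquad\|\xi-\xi'\|\le\eta,\qquad\langle\xi,u'-u\rangle\le\eta\|u'-u\|.\tag{6}$$

Let $r$ correspond to $\varepsilon$ in Proposition 3.1, and take $\delta$ so small that $\rho:=\delta/\theta\le\min\{r,\eta\}$. Then any two elements of $\Lambda_\Omega$ satisfy
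$$\langle\xi,u'-u\rangle\le\big(\delta^2+\|u'-u\|^2\big)/\rho.\tag{7}$$
Indeed, put $t=\|u'-u\|$. If $t\le r$, use $\varepsilon t^{1+\alpha}\le\varepsilon\delta^{\alpha-1}(\delta^2+t^2)$. If $t>r$, use $t\le t^2/\rho$.

Fix one part and an element $(u_0,\xi_0)$ of it. For two elements of this part, put
$$p:=u-u',\qquad q:=\tfrac\rho8(\xi-\xi'),\qquad M^2:=\|p\|^2+\|q\|^2.$$
Adding (7) to the same inequality with the two elements exchanged gives $2\langle p,q\rangle\ge-\frac12(\delta^2+\|p\|^2)$. Therefore
$$\|p+q\|^2\ge\tfrac12M^2-\tfrac12\delta^2.$$

We next estimate the components of $p+q$ along the orthonormal vectors $u_0,\xi_0$. Since $p\perp u+u'$ and $q\perp\xi+\xi'$, we have
$$|\langle p,u_0\rangle|\le\eta\|p\|,\qquad|\langle q,\xi_0\rangle|\le\eta\|q\|.$$
Using (6) in both orders gives $|\langle p,\xi_0\rangle|\le2\eta\|p\|$. The identity $\langle\xi-\xi',u\rangle=-\langle\xi',p\rangle$ gives $|\langle q,u_0\rangle|\le\eta(\|p\|+\|q\|)$. Thus both components are at most $3\eta M$ in absolute value. If $P$ is the orthogonal projection onto $\{u_0,\xi_0\}^\perp$, then
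$$\|P(p+q)\|^2\ge\tfrac14M^2-\tfrac12\delta^2.\tag{8}$$

The map $(u,\xi)\mapsto P(u+\frac\rho8\xi)$ takes values in a ball of radius $2$ in a space of dimension $n-2$. Cover this ball by $C\delta^{-(n-2)}$ sets of diameter at most $\delta$, and take their preimages. In each preimage, (8) gives $M\le3\delta$, which proves the first two estimates in (5). The third follows from these and from (7), used in both orders. ∎

### 3.2 The Set of Exceptional Rotations

We can now bound the set of rotations for which (1) fails.

**Theorem 3.1.** *Let $n\ge3$, $0<a<b$ and $b\ge(n-2)a$. Put $\kappa:=1-(n-2)a/b$. For all $\Omega,\Omega_1,\Omega_2\in\mathcal C_n(a,b)$,*
$$\mathcal H^{D-\kappa}\big(E(\Omega_1,\Omega_2)\big)=0\qquad\text{and}\qquad\mathcal H^{n-1-\kappa}\big(N_\Omega(\infty)\cap\mathbb S\big)=0.$$
*In particular, these are compact null subsets of $SO(n)$ and $\mathbb S$, respectively.*

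*Proof.* Apply Proposition 3.2 to $\Omega_1$ and $\Omega_2$ with the same $\varepsilon$ and $\delta$, and choose a representative in each nonempty piece. Put $\tau:=\delta\theta=\varepsilon\delta^{1+\alpha}$. Let $E_\tau$ be the closed $\tau$-neighborhood of $E:=E(\Omega_1,\Omega_2)$.

If $A\in E_\tau$, there are $(u,\xi)\in\Lambda_{\Omega_1}$ and $(u',\xi')\in\Lambda_{\Omega_2}$ with $\|Au'-u\|\le\tau$ and $\|A\xi'+\xi\|\le\tau$. Their representatives $(u_1,\xi_1)$ and $(u_2,\xi_2)$ satisfy
$$\|Au_2-u_1\|\le C\delta,\qquad\|A\xi_2+\xi_1\|\le C\theta,\qquad|\langle\xi_1,Au_2\rangle|\le C\tau.\tag{9}$$
For the last estimate, use (5) and $\xi_1\perp u_1$ in the decomposition
$$\langle\xi_1,Au_2\rangle=\langle\xi_1+A\xi_2,A(u_2-u')\rangle-\langle\xi_2,u_2-u'\rangle+\langle\xi_1,Au'-u\rangle+\langle\xi_1,u-u_1\rangle.$$

Fix the two representatives and let $A$ be Haar distributed. The vector $Au_2$ is uniform on $\mathbb S$. Hence the first and third conditions in (9) hold together with probability at most $C\delta^{n-2}\tau$. Given $Au_2$, the vector $A\xi_2$ is uniform on the unit sphere of $(Au_2)^\perp$. Hence the second condition has conditional probability at most $C\theta^{n-2}$.

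There are at most $C\delta^{-2(n-2)}$ pairs of representatives, so
$$\mathbb P(E_\tau)\le C\tau(\theta/\delta)^{n-2}.$$
Since $(1-\alpha)/(1+\alpha)=a/b$, we have $\theta/\delta=\varepsilon(\tau/\varepsilon)^{-a/b}\le\varepsilon\tau^{-a/b}$. Thus $\mathbb P(E_\tau)\le C\varepsilon\tau^\kappa$ for all small $\tau$, with $C$ independent of $\varepsilon$. This means that
$$\mathbb P(E_\tau)=o(\tau^\kappa).\tag{10}$$
A ball of radius $\tau/2$ in $SO(n)$ has measure at least $c\tau^D$. Therefore a maximal $\tau$-separated subset of $E$ has $o(\tau^{\kappa-D})$ points, and $\mathcal H^{D-\kappa}(E)=0$.

For the second assertion, take $H_0:=\{x\mid x_n\ge0\}\in\mathcal C_n(a,b)$. Since $\xi\perp u$ on $\Lambda_\Omega$,
$$E(\Omega,H_0)=\{A\mid Ae_n\in N_\Omega(\infty)\}.\tag{11}$$
If $Ae_n$ is within $\tau$ of $N_\Omega(\infty)\cap\mathbb S$, then $A$ is within $\tau$ of $E(\Omega,H_0)$. By (10), the $\tau$-neighborhood of $N_\Omega(\infty)\cap\mathbb S$ in $\mathbb S$ has measure $o(\tau^\kappa)$. The same packing argument finishes the proof. ∎

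### 3.3 Sets with Large Normal Cones at Infinity

The construction has three stages: a function with many tangent hyperplanes, a cone built from its graph, and a smooth set asymptotic to that cone.

Let $m\ge1$, $Q:=[-1,1]^m$ and $\ell_{p,t}(y):=\langle p,y\rangle+t$. For $\varphi\in C^1(\mathbb R^m)$, let $T(\varphi)$ be the set of pairs $(p,t)\in Q\times[-1,1]$ with the following property: the function $\varphi-\ell_{p,t}$ vanishes together with its gradient at some $\bar y\in Q$, and takes both signs in every neighborhood of $\bar y$.

**Lemma 3.1.** *Let $0<\beta<1$ and $\gamma:=m(1-\beta)/(1+\beta)$. In each of the following cases there is $\varphi\in C^{1,\beta}(\mathbb R^m)$, supported in $\operatorname{int}Q$, with the stated property.*

*(i) If $\gamma>1$, then $T(\varphi)=Q\times[-1,1]$.*

*(ii) If $0<s<\gamma<1$, then $\dim T(\varphi)\ge m+s$.*

*Proof.* Let $\lambda>0$ be small and put $r:=\lambda^{1+\beta}$. The grid $3\lambda\mathbb Z^m\cap\frac12Q$ has at least $c\lambda^{-m}$ points. List them in serpentine order, so that consecutive points are at distance $3\lambda$. Choose a set $\Gamma\subset Q$ of at most $C\lambda^{-m\beta}$ points such that every point of $Q$ is within $\lambda^\beta/6$ of $\Gamma$.

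From the list, cut disjoint strings of consecutive points $y_{q,0},\dots,y_{q,N}$, one for each $q\in\Gamma$. This is possible with
$$N=\lfloor c\lambda^{-m(1-\beta)}\rfloor=\lfloor cr^{-\gamma}\rfloor,$$
where $c>0$ depends only on $m$. The cubes $Q_{q,k}:=y_{q,k}+\lambda Q$ are pairwise disjoint and lie in $\frac34Q$.

Put $t_k:=-2+4k/N$. Choose $\psi\in C_c^\infty(\operatorname{int}Q)$ that equals $\ell_{q,t_k}$ on each $Q_{q,k}$ and takes the values $\pm(m+2)$ at two points outside these cubes. Define
$$(\mathcal Rf)(y):=r\sum_{q,k}f\Big(\frac{y-y_{q,k}}\lambda\Big),\qquad\varphi:=\sum_{j\ge0}\mathcal R^j\psi.$$
For $f$ supported in $Q$, the summands of $\mathcal Rf$ have disjoint supports. Hence, for fixed $\lambda$, the derivatives of order $l\le2$ of $\mathcal R^j\psi$ are $O(\lambda^{j(1+\beta-l)})$. It follows that $\varphi\in C^1$ and
$$\|\nabla\varphi(y)-\nabla\varphi(y')\|\le C\sum_{j\ge0}\min\{\lambda^{j\beta},\lambda^{j(\beta-1)}\|y-y'\|\}\le C\|y-y'\|^\beta.$$
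Moreover, $\varphi=\psi+\mathcal R\varphi$, so $\varphi$ also takes the values $\pm(m+2)$ on $Q$.

For each $p\in Q$, fix $q\in\Gamma$ with $\|p-q\|\le\lambda^\beta/6$, and put $c_k:=t_k-\langle p-q,y_{q,k}\rangle$. For $y\in Q$, we then have
$$(\varphi-\ell_{p,t})(y_{q,k}+\lambda y)=r(\varphi-\ell_{p',t'})(y),\qquad p':=\frac{p-q}{\lambda^\beta}\in Q,\quad t':=\frac{t-c_k}{r}.\tag{12}$$
Call the step $(p,t)\mapsto(p',t')$ *admissible* if $t\in I_k:=[c_k-r,c_k+r]$, that is, if $|t'|\le1$.

Suppose that an infinite sequence of admissible steps starts at $(p,t)\in Q\times[-1,1]$. Iterating (12) gives nested cubes of side $2\lambda^j$. On the $j$-th cube, $\varphi-\ell_{p,t}$ is $O(r^j)$ and its gradient is $O(\lambda^{j\beta})$. It also takes both signs there, because $|\ell_{p',t'}|\le m+1$ on $Q$ for every $(p',t')\in Q\times[-1,1]$. The common point of these cubes shows that $(p,t)\in T(\varphi)$.

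It remains to find such sequences. For small $\lambda$ and every $p\in Q$,
$$|c_k-t_k|\le\tfrac14,\qquad|c_{k+1}-c_k-4/N|\le r/2.\tag{13}$$
The second estimate is where we use that consecutive points of a string are neighbors in the grid.

(i) If $\gamma>1$, then $4/N\le r/2$ for small $\lambda$. By (13), we have $c_0<-1$, $c_N>1$ and $|c_{k+1}-c_k|\le r$. Thus the intervals $I_k$ cover $[-1,1]$, and an admissible step is always available.

(ii) If $\gamma<1$, then $r=o(1/N)$ as $\lambda\downarrow0$. By (13), for small $\lambda$ the intervals $I_k$ are disjoint, and those with $|t_k|\le\frac12$ lie in $[-1,1]$. There are at least $N':=\lfloor N/4\rfloor$ such intervals.

Consequently, for every $p\in Q$, the fiber $\{t\mid(p,t)\in T(\varphi)\}$ contains a Cantor set in whose construction each interval is replaced by $N'$ disjoint subintervals of ratio $r$. The natural measure on this set gives mass at most $3(N')^{-j}$ to any interval of length $2r^j$. So the fiber has dimension at least $\log N'/\log(1/r)$, which exceeds $s$ for small $\lambda$.

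Finally, the upper integral over $p$ of the $\mathcal H^s$-measures of the fibers is at most $C\mathcal H^{m+s}(T(\varphi))$ [7, Theorem 7.7]. Hence $\dim T(\varphi)\ge m+s$. ∎

Let $\mathcal F_\beta$ be the class of positively homogeneous functions $h\colon\mathbb R^n\to\mathbb R$ that are locally $C^{1,\beta}$ on $\mathbb R^n\setminus\{0\}$. Call $h$ *regular* if $\nabla h(u)\ne0$ whenever $u\in\mathbb S$ and $h(u)=0$.

A vector $v\in\mathbb S$ is a *crossing normal* of $h$ at $u\in\mathbb S$ if $h(u)=0$, $\nabla h(u)$ is a positive multiple of $v$, and $h|_{v^\perp}$ takes both signs in every neighborhood of $u$. Note that $u\in v^\perp$ by Euler's identity. Let $V(h)$ be the set of all crossing normals of $h$.

**Lemma 3.2.** *Let $n\ge3$, $0<\beta<1$ and $\gamma:=(n-2)(1-\beta)/(1+\beta)$.*

*(i) If $\gamma>1$, there is a regular $h\in\mathcal F_\beta$ with $V(h)=\mathbb S$.*

*(ii) If $0<s<\gamma<1$, there is a regular $h\in\mathcal F_\beta$ with $\dim V(h)\ge n-2+s$.*

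*Proof.* Take $\varphi$ from Lemma 3.1 with $m=n-2$. Choose $F_0\in C^\infty(\mathbb R^m\times\mathbb R)$ that has $0$ as a regular value, equals $1$ outside a compact set, and equals $z$ near $Q\times\{0\}$. A smoothly truncated signed distance to a smooth convex body with a large flat top face has these properties. Put $F(y,z):=F_0(y,z-\varphi(y))$.

Write $x=(x_0,y,z)\in\mathbb R\times\mathbb R^m\times\mathbb R$. For $\sigma\in(0,1]$, define
$$w_\sigma(x):=F\Big(\frac y{\sigma x_0},\frac z{x_0}\Big)\ \text{ if }x_0>0,\qquad w_\sigma(x):=1\ \text{ otherwise}.$$
This function equals $1$ outside a cone
$$W_\sigma:=\{x\mid\|y\|\le M\sigma x_0,\ |z|\le Mx_0\},$$
where $M$ does not depend on $\sigma$. Hence $h_\sigma(x):=\|x\|w_\sigma(x)$ is a regular element of $\mathcal F_\beta$.

Let $(p,t)\in T(\varphi)$, with point of tangency $\bar y$. Near $(1,\sigma\bar y,\varphi(\bar y))$, the function $h_\sigma$ is a smooth positive multiple of
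$$z-x_0\varphi\big(y/(\sigma x_0)\big).$$
At that point, this expression vanishes and has gradient $(-t,-p/\sigma,1)$. On the hyperplane orthogonal to this gradient, it equals $x_0(\ell_{p,t}-\varphi)(y/(\sigma x_0))$. Thus the normalization of $(-t,-p/\sigma,1)$ belongs to $V(h_\sigma)$. This parametrization is bi-Lipschitz, so $h=h_1$ proves (ii).

In case (i), all the sets $V(h_\sigma)$ contain a fixed nonempty open set $U\subset\mathbb S$. Choose rotations $A_1,\dots,A_l$ with $\bigcup_iA_iU=\mathbb S$. By compactness, this equality persists under small perturbations of the $A_i$.

Since $\gamma>1$ forces $n\ge4$, such a perturbation makes the two-dimensional planes $A_i\{y=0\}$ meet pairwise only at the origin. For small $\sigma$, the same is then true of the cones $A_iW_\sigma$. The function
$$h(x):=\|x\|\prod_{i=1}^lw_\sigma(A_i^{-1}x)$$
is therefore a regular element of $\mathcal F_\beta$ with $V(h)=\mathbb S$. ∎

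The next lemma converts Hölder regularity of a cone into bounds on curvature and on the rate of approach.

**Lemma 3.3.** *Let $0<a<b'$, $\beta:=(b'-a)/(b'+a)$ and $h\in\mathcal F_\beta$. There is $g\in C^\infty(\mathbb R^n)$, having $0$ as a regular value, such that, as $x\to\infty$,*
$$g-h=O(\|x\|^{1-b'}),\qquad\nabla g-\nabla h\to0,\qquad\nabla^2g=O(\|x\|^{a-1}).\tag{14}$$
*If $h$ is regular and vanishes somewhere on $\mathbb S$, then $\Omega:=\{g\le0\}$ belongs to $\mathcal C_n(a,b)$ for all $b\in(0,b')$. In that case, its boundary has principal curvatures $O(\|x\|^{a-1})$, and*
$$N_\Omega(\infty;u)=\mathbb R_+\nabla h(u)\qquad\text{whenever }u\in\mathbb S,\ h(u)=0.\tag{15}$$
*If also $a=1$, then $\Omega$ is uniformly prox-regular.*

*Proof.* Let $h_j$ be the convolution of $h$ with an even mollifier of radius $\delta_j:=2^{-j(a+b')/2}$. For large $j$, the standard estimates on $\{\frac14\le\|x\|\le4\}$ are
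$$|h_j-h|\le C\delta_j^{1+\beta},\qquad\|\nabla h_j-\nabla h\|\le C\delta_j^\beta,\qquad\|\nabla^2h_j\|\le C\delta_j^{\beta-1}.$$
Put $g_j(x):=2^jh_j(2^{-j}x)$. For $R:=\|x\|\in[2^{j-2},2^{j+2}]$, we obtain
$$|g_j-h|\le CR^{1-b'},\qquad\|\nabla g_j-\nabla h\|\le CR^{(a-b')/2},\qquad\|\nabla^2g_j\|\le CR^{a-1}.$$

Let $(\chi_j)_{j\ge0}$ be a smooth dyadic partition of unity. For $j\ge1$, the function $\chi_j$ is supported in $\{2^{j-1}\le\|x\|\le2^{j+1}\}$ and its derivatives of order $l$ are $O(2^{-jl})$. Then $g:=\sum_j\chi_jg_j$ satisfies the first two estimates in (14).

For the third, write $g=g_k+\sum_j\chi_j(g_j-g_k)$ near a point of $\operatorname{supp}\chi_k$. The terms of the Hessian that contain derivatives of the $\chi_j$ are
$$O(R^{-1+(a-b')/2}+R^{-1-b'})=O(R^{a-1}).$$
Finally, by Sard's theorem we can choose a regular value $t$ of $e^{\|x\|^2}g(x)$. Replacing $g$ by $g-te^{-\|x\|^2}$ makes $0$ a regular value and preserves (14).

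Now let $h$ be regular, with a zero on $\mathbb S$, and put $K:=\{h\le0\}$. By homogeneity and compactness, there is $c>0$ such that $\|\nabla h(x)\|\ge2c$ whenever $x\ne0$ and $|h(x)|\le c\|x\|$.

Let $x$ be a point of large norm $R$ that lies in exactly one of $\Omega$ and $K$. Both $g(x)$ and $h(x)$ are $O(R^{1-b'})$. Move from $x$ in the direction of $-\nabla h(x)$ through a distance $C'R^{1-b'}=o(R)$. Along this segment both functions decrease at rate at least $c$. For a suitable constant $C'$, the endpoint therefore lies in $\Omega\cap K$. This proves that $\Omega^\infty=K$ and that (C2) holds for $b<b'$.

At a boundary point $x$ of $\Omega$, we have $\widehat N_\Omega(x)=\mathbb R_+\nabla g(x)$. By the choice of $c$ and by (14), $\|\nabla g\|$ is bounded away from zero on the boundary. Taylor's formula and the Hessian bound now give (C1) and the curvature estimate. If $a=1$, the Hessian is globally bounded, which gives uniform prox-regularity.

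If $x_k\xrightarrow{u}\infty$, then $\nabla g(x_k)\to\nabla h(u)$. This gives the inclusion "$\subset$" in (15). If $h(u)=0$, then $h$ takes both signs near $u$, so (14) provides boundary points $x_k\xrightarrow{u}\infty$. This gives the reverse inclusion. ∎

Below the threshold, a single set defeats every half-space.

**Theorem 3.2.** *Let $n\ge4$, $a>0$ and $0<b<(n-2)a$. There is $\Omega\in\mathcal C_n(a,b)$, with $C^\infty$ boundary and principal curvatures $O(\|x\|^{a-1})$, such that the following hold for every half-space $H=\{x\mid\langle v,x\rangle\ge\omega\}$, $v\in\mathbb S$, $\omega\in\mathbb R$.*

*(i) For some $u\in(\Omega\cap H)^\infty\cap\mathbb S$, the cone $N_{\Omega\cap H}(\infty;u)$ contains a unit vector orthogonal to $N_\Omega(\infty;u)+N_H(\infty;u)$.*

*(ii) The set $S(v,\omega)=\Omega\cap H$ has no error bound at infinity.*

*If $a=1$, the set $\Omega$ is uniformly prox-regular.*

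*Proof.* Choose $b'$ with $\max\{a,b\}<b'<(n-2)a$, and put $\beta:=(b'-a)/(b'+a)$. Then $\gamma=(n-2)a/b'>1$. Take $h$ from Lemma 3.2(i), and take $g$ and $\Omega$ from Lemma 3.3.

Given $H$, put $S:=\Omega\cap H$. The vector $v$ is a crossing normal at some $u$, so $\nabla h(u)=\nu v$ with $\nu>0$. By (15),
$$N_\Omega(\infty;u)+N_H(\infty;u)\subset\mathbb Rv.$$
Choose $u_k^\pm\in v^\perp$ with $u_k^\pm\to u$ and $h(u_k^-)<0<h(u_k^+)$. For fixed $k$, we have $g(Ru_k^\pm+\omega v)/R\to h(u_k^\pm)$ as $R\to\infty$. Hence there are $R_k\to\infty$ such that the points
$$x_k^\pm:=R_ku_k^\pm+\omega v\in\operatorname{bd}H$$
satisfy $g(x_k^-)<0<g(x_k^+)$. In particular, $x_k^-\in S$ and $x_k^+\notin S$.

Let $w_k$ be a nearest point of $S$ to $x_k^+$, and put
$$r_k:=\|x_k^+-w_k\|,\qquad\xi_k:=(x_k^+-w_k)/r_k\in\widehat N_S(w_k).$$
Since $0<r_k\le\|x_k^+-x_k^-\|=o(R_k)$, we have $w_k\xrightarrow{u}\infty$. Moreover, $\nabla g\to\nu v$ uniformly on the balls of radius $r_k$ about $x_k^+$. Therefore
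$$0<g(x_k^+)\le g(x_k^+)-g(w_k)=r_k\big(\nu\langle v,\xi_k\rangle+o(1)\big).$$
On the other hand, $\langle v,\xi_k\rangle\le0$, because $w_k\in H$ and $x_k^+\in\operatorname{bd}H$. It follows that
$$\langle v,\xi_k\rangle\to0\qquad\text{and}\qquad g(x_k^+)=o(r_k).$$
Any cluster point of $(\xi_k)$ proves (i).

For (ii), put $s_k:=2g(x_k^+)/\nu=o(r_k)$ and $z_k:=x_k^+-s_kv$. Then $z_k\to\infty$, and for large $k$,
$$g(z_k)=g(x_k^+)-s_k(\nu+o(1))<0.$$
Thus $z_k\in\Omega$, while
$$\frac{d_S(z_k)}{[\omega-\langle v,z_k\rangle]_+}\ge\frac{r_k-s_k}{s_k}\to\infty.\qquad∎$$

At and above the threshold, the same construction shows that the exponents in Theorem 3.1 are optimal.

**Theorem 3.3.** *Let $n,a,b,\kappa$ be as in Theorem 3.1, and let $\kappa<\kappa'<1$. There is $\Omega\in\mathcal C_n(a,b)$, with $C^\infty$ boundary, such that*
$$\dim\big(N_\Omega(\infty)\cap\mathbb S\big)\ge n-1-\kappa'\qquad\text{and}\qquad\dim E(\Omega,H_0)\ge D-\kappa',$$
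*where $H_0=\{x\mid x_n\ge0\}$.*

*Proof.* Put $s:=1-\kappa'$. Choose $b'>b$ with $s<(n-2)a/b'<1$, and put $\beta:=(b'-a)/(b'+a)$. Apply Lemma 3.2(ii) and then Lemma 3.3. By (15), $V(h)\subset N_\Omega(\infty)$, which gives the first inequality.

The map $A\mapsto Ae_n$ is a smooth fiber bundle over $\mathbb S$. By (11), $E(\Omega,H_0)$ is locally the product of $N_\Omega(\infty)\cap\mathbb S$ with a ball of dimension $D-n+1$. This gives the second inequality. ∎

## 4 Applications

### 4.1 Intersection Rule and Error Bound at Infinity

The preceding results identify exactly the classes in which the conclusions of [5] hold generically without a qualification condition.

**Theorem 4.1.** *Let $n\ge4$ and $a,b>0$. The following are equivalent.*

*(i) $b\ge(n-2)a$.*

*(ii) For all $\Omega_1,\Omega_2\in\mathcal C_n(a,b)$, there is an open set of rotations $A$, of full measure, for which $\Omega_1$ and $A\Omega_2+w$ obey the intersection rule for every $w\in\mathbb R^n$.*

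*(iii) For all $\Omega_1,\Omega_2\in\mathcal C_n(a,b)$, there is at least one invertible affine map $\Phi$ for which $\Omega_1$ and $\Phi(\Omega_2)$ obey the intersection rule.*

*(iv) For every $\Omega\in\mathcal C_n(a,b)$ and almost every $v\in\mathbb S$, all nonempty sets $S(v,\omega)$ have an error bound at infinity.*

*(v) For every $\Omega\in\mathcal C_n(a,b)$, at least one nonempty set $S(v,\omega)$ has an error bound at infinity.*

*Proof.* If (i) holds, then $b>a$, so Theorem 3.1 and Lemma 2.1 give (ii) and (iv). These imply (iii) and (v), respectively. If (i) fails, the set of Theorem 3.2 violates (v). Together with $\Omega_2=H_0$, it also violates (iii), since $\Phi(H_0)$ is always a half-space. ∎

**Remark 4.1.** For $a=1$ and $b=1+\mu$, condition (i) reads $\mu\ge n-3$. The equivalence remains true within the uniformly prox-regular members of the class, because the counterexample is one of them.

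### 4.2 Subdifferentials at Infinity of Weakly Convex Functions

Without constraints, the criteria of [5, Theorems 4.2 and 4.3] require $0\notin\partial f(\infty;u)$ for all $u\in\mathbb S$. The tilted function $f-\langle\xi,\cdot\rangle$ meets this requirement exactly when $\xi\notin\partial f(\infty)$. The next result gives the decay rate that guarantees this for almost every $\xi$. Recall that $f$ is *weakly convex* if $f+L\|\cdot\|^2$ is convex for some $L>0$.

**Theorem 4.2.** *Let $n\ge3$ and $\mu\ge0$. Consider weakly convex functions $f\colon\mathbb R^n\to\mathbb R$ such that $f-h=o(\|x\|^{-\mu})$ at infinity for some continuous positively homogeneous function $h$.*

*(i) If $\mu\ge n-2$, then $\partial f(\infty)$ has Lebesgue measure zero for every such $f$.*

*(ii) If $\mu<n-2$, there is such an $f$, of class $C^\infty$ with bounded Hessian, for which every $\partial f(\infty;u)$ is a singleton and $\partial f(\infty)\supset[-1,1]^n$.*

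*Proof.* (i) The function $f$ is locally Lipschitz. Hence the nonzero regular normals to $\operatorname{epi}f$ are positive multiples of vectors $(\xi,-1)$, where $\xi$ is a regular subgradient at some point $x$. The inequality
$$f(y)\ge f(x)+\langle\xi,y-x\rangle-L\|y-x\|^2$$
gives (C1) with $a=1$.

A point $(x,t)$ lying in exactly one of $\operatorname{epi}f$ and $\operatorname{epi}h$ satisfies $|t|\le C(1+\|x\|)$, and it is within $|f(x)-h(x)|$ of the other set. Thus $(\operatorname{epi}f)^\infty=\operatorname{epi}h$ and $\operatorname{epi}f\in\mathcal C_{n+1}(1,1+\mu)$.

By Theorem 3.1, the unit vectors of $N_{\operatorname{epi}f}(\infty)$ form a null subset of the sphere in $\mathbb R^{n+1}$. The map $\xi\mapsto(\xi,-1)/\|(\xi,-1)\|$ is a diffeomorphism onto an open hemisphere, and it sends $\partial f(\infty)$ into this null set.

(ii) Choose $b'\in(1+\mu,n-1)$ and put $\beta:=(b'-1)/(b'+1)$. Lemma 3.1(i) applies with $m=n-1$ and provides a function $\varphi$. Define
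$$h(x_0,y):=x_0\varphi(y/x_0)\ \text{ if }x_0>0,\qquad h(x_0,y):=0\ \text{ otherwise}.$$
Since $\varphi$ has compact support, $h\in\mathcal F_\beta$. Let $f$ be the function $g$ of Lemma 3.3 with $a=1$. By (14), its Hessian is bounded, $f-h=o(\|x\|^{-\mu})$, and $\partial f(\infty;u)=\{\nabla h(u)\}$ for all $u\in\mathbb S$.

If $(p,t)\in T(\varphi)$ has point of tangency $\bar y$, then $\nabla h(1,\bar y)=(t,p)$. Since $T(\varphi)=Q\times[-1,1]$, these vectors fill $[-1,1]^n$. ∎

## 5 Conclusions

For $n\ge4$, the directional qualification condition of [5] holds after almost every rotation, for all pairs in $\mathcal C_n(a,b)$, exactly when $b\ge(n-2)a$. Below this threshold, the intersection rule and the error bound at infinity can fail for one smooth set and every half-space.

One finer question remains open. At $b=(n-2)a$, the proof of Theorem 3.1 uses the little-$o$ in (C2). We do not know whether the exceptional rotations still form a null set when it is replaced by a big-$O$.
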